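\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\In}{\mathcal{I}_{\mathbf{n}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\begin{document}

\begin{center}
{\Large\textbf{On the minimax rate and the sharp mixing threshold in a spatial semi-functional linear regression model}}
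\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We consider a functional linear model with derivatives and a $\beta$-H\"older spatial trend, observed at $N$ sites of $\Z^d$. The strong mixing coefficients of the covariate decay like $t^{-\theta}$. For every $\theta>0$, we show that the minimax pointwise mean squared error for the trend is of order $N^{-2\beta/(2\beta+d)}+N^{-\theta/d}$. The rate for independent data is therefore attainable if and only if $\theta\ge 2\beta d/(2\beta+d)$. Above this threshold, our estimator is asymptotically equivalent to the one that knows the slope functions. We also obtain a predictor at non-visited sites, which is rate optimal when $\theta>2\beta$ and the covariance eigenvalues decay fast enough. For a twice differentiable trend in the plane, the earlier bound required $\theta>6$ and was slower than $N^{-1/2}$; we obtain $N^{-2/3}$ for all $\theta\ge4/3$.

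\section{Introduction}

\noindent The functional linear model \cite{cardot} explains a scalar response by a random curve. Mas and Pumo \cite{mas} included the derivative of the curve as a second regressor, and their model was carried over to random fields in \cite{bdn}. Adding a nonparametric term gives the semi-functional linear model \cite{zhou}. For independent observations, Guo, Fan and Zhu \cite{guo} gave conditions under which each of its two components can be estimated as fast as if the other were known. With spatial data this is less clear, because a strongly dependent covariate can look like a smooth trend over large regions (see \cite{paciorek} for the role of spatial scale in such confounding). The purpose of this paper is to find how much dependence can be tolerated.

Let $G=L^2[0,1]$, and let $H$ be the Sobolev space of functions $x\in G$ with $x'\in G$, with $\langle f,g\rangle_H=\langle f,g\rangle_G+\langle f',g'\rangle_G$. Bouka, Pambo Bello and Nkiet \cite{bpn} introduced the model
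\begin{equation}\label{model}
Y_\bi=\langle\phi,X_\bi\rangle_H+\langle\gamma,X'_\bi\rangle_G+r(\bs_\bi)+\epsilon_\bi,\qquad
\bs_\bi=\Big(\frac{i_1}{n_1+1},\dots,\frac{i_d}{n_d+1}\Big),
\end{equation}
where $\bi\in\In=\prod_{l=1}^d\{1,\dots,n_l\}$ and $(\phi,\gamma,r)$ is unknown. Put $N=n_1\cdots n_d$ and $n=N^{1/d}$. As in \cite{bpn}, the ratios $n_k/n_l$ stay bounded as $N\to\infty$.

The main theorem of \cite{bpn} assumes a mixing exponent $\theta>2(d+1)$ and geometrically decreasing covariance eigenvalues. It bounds the squared bias plus the variance of an estimator of $r$ by a multiple of
\begin{equation}\label{old}
h^4+\psi_\bn^2+\frac{(\log N)^2}{w_\bn^2\psi_\bn^2N}+\frac{\log N}{Nh^d},
\end{equation}
where $h$ is a bandwidth and $\psi_\bn,w_\bn\to0$ are regularization parameters. The two middle terms add up to at least $N^{-1/2}\log N$. So (\ref{old}) misses Stone's rate $N^{-4/(4+d)}$ \cite{stone} by a power of $N$ when $d=2,3$, and by a logarithmic factor when $d\ge4$. Recent work on testing in an extension of this model \cite{bnmn} assumes a mixing exponent larger than $8d$. We know of no minimax result for (\ref{model}) under spatial dependence.

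We prove that the minimax rate for a $\beta$-H\"older trend is $N^{-2\beta/(2\beta+d)}+N^{-\theta/d}$. The upper bound needs only pairwise mixing and polynomial decay of the eigenvalues. The critical exponent is
$$\theta^*=\frac{2\beta d}{2\beta+d}.$$
Since $\theta^*<d$, Stone's rate survives even when the covariances of the covariate are not summable. This contrasts with long-range dependent errors in a fixed design, which slow the rate down \cite{hall}. The form of our rate, the independent rate plus the cost of estimating a mean, resembles the one found by Yang \cite{yang} for a random design with dependent errors.

Section \ref{s2} defines the estimator and the predictor, and Section \ref{s3} states the results. Section \ref{s4} discusses them, and Section \ref{s5} contains the proofs.

\section{Estimation}\label{s2}

\noindent Let $D:H\to G$ be differentiation and put $b=\phi+D^*\gamma$. The slopes enter (\ref{model}) only through $b$, and $\|b\|_H\le\|\phi\|_H+\|\gamma\|_G$. With $\bX f=(\langle f,X_\bi\rangle_H)_{\bi\in\In}$ and $\mathbf r=(r(\bs_\bi))_{\bi\in\In}$, the model reads
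$$Y=\bX b+\mathbf r+\epsilon .$$

We write $\|\cdot\|$ for the maximum norm on $\R^d$. Let $\cP$ be the space of polynomials on $\R^d$ of total degree strictly less than $\beta$. A polynomial $p$ is also viewed as the array $(p(\bs_\bi))_\bi$. For $\bs\in[0,1]^d$, $B\subset\In$ and an array $y$, put
$$B(\bs,t)=\{\bi\in\In:\|\bs_\bi-\bs\|\le t\},\qquad \av_By_\bi=\frac1{|B|}\sum_{\bi\in B}y_\bi,\qquad \|y\|_B^2=\av_By_\bi^2 .$$
Given a kernel $K$ and a bandwidth $h\le1/2$, let $W_\bs y=\sum_\bi w_\bi(\bs)y_\bi$ be the local polynomial smoother. It is the value at $\bs$ of the $p\in\cP$ that minimizes $\sum_\bi K((\bs_\bi-\bs)/h)(y_\bi-p(\bs_\bi))^2$. For $\beta=2$ it is the local linear smoother used in \cite{bpn}. If $b$ were known, one would estimate $r(\bs_0)$ by the oracle
$$\widetilde r(\bs_0)=W_{\bs_0}(Y-\bX b).$$

We estimate $b$ from detrended data, as in Speckman's method \cite{speckman}, but we detrend at all dyadic scales at once. Let $h_k=2^kh$ for $0\le k\le m$, where $1/2<h_m\le1$, and set
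$$\rho=h^{2\beta}+\frac1{Nh^d},\qquad \ell_k=1+\min(k,m-k),\qquad \tau_k=\rho+\ell_k^2h_k^{2\beta}.$$
Define $e_k(y,\bs)=\min_{p\in\cP}\|y-p\|_{B(\bs,h_k)}$ and
$$Q_\bs(y)=\sum_{k=0}^m\frac{e_k(y,\bs)^2}{\tau_k},\qquad Q(y)=Q_{\bs_0}(y)+\frac1N\sum_{\bj\in\In}Q_{\bs_\bj}(y).$$
Then $Q(y)=y^T\bQ y$ for a nonrandom positive semidefinite matrix $\bQ$, which depends on the target point $\bs_0$. Our estimators are
\begin{equation}\label{est}
\widehat b=(I+\bX^*\bQ\bX)^{-1}\bX^*\bQ Y,\qquad \widehat r(\bs_0)=W_{\bs_0}(Y-\bX\widehat b).
\end{equation}
Thus $\widehat b$ minimizes $Q(Y-\bX f)+\|f\|_H^2$ over $f\in H$. Only $\beta$, $K$ and $h$ have to be supplied.

For prediction at $\bi_0\in\mathcal I_{\bn+\mathbf 1}\setminus\In$, choose a coordinate $l$ in which $\bi_0$ equals $n_l+1$, and let $\cJ=\{\bi\in\In:i_l\le n_l/2\}$. The data on $\cJ$ follow a model of the form (\ref{model}), in which the $l$-th argument of $r$ is multiplied by a factor at most $1$. Applying (\ref{est}) to this half sample gives estimates $\check r_\bi$ of $r(\bs_\bi)$, $\bi\in\cJ$. Let $R$ be a bound on $\|b\|_H$, and let $\check b$ be the minimizer of smallest norm of $\|Y-\check r-\bX f\|_\cJ$ over $\|f\|_H\le R$. We predict $Y^*_{\bi_0}=\langle b,X_{\bi_0}\rangle_H+r(\bs_{\bi_0})$ by
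$$\widehat Y_{\bi_0}=\langle\check b,X_{\bi_0}\rangle_H+\widehat r(\bs_{\bi_0}).$$

\section{Assumptions and results}\label{s3}

\noindent For $\beta,L>0$, let $\Sigma(\beta,L)$ be the set of functions $r:[0,1]^d\to[-L,L]$ such that, for every $\bs$, some $p_\bs\in\cP$ satisfies $|r(\bu)-p_\bs(\bu)|\le L\|\bu-\bs\|^\beta$ for all $\bu\in[0,1]^d$. By Taylor's formula, every usual H\"older ball of order $\beta$ lies in such a class.

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\p(E\cap F)-\p(E)\p(F)|$ over $E\in\mathcal A$ and $F\in\mathcal B$. Put
\begin{align*}
\alpha_{1,1}(t)&=\sup_{\|\bi-\bj\|\ge t}\alpha\big(\sigma(X_\bi),\sigma(X_\bj)\big),\\
\alpha_{1,\infty}(t)&=\sup_\bi\alpha\big(\sigma(X_\bi),\sigma(X_\bj:\|\bi-\bj\|\ge t)\big),
\end{align*}
so that $\alpha_{1,1}\le\alpha_{1,\infty}$.

\begin{Assumption}\label{a1}
$r\in\Sigma(\beta,L)$ and $\|\phi\|_H+\|\gamma\|_G\le R$.
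\end{Assumption}

\begin{Assumption}\label{a2}
The $X_\bi$, $\bi\in\Z^d$, all have the law of a centered variable $X$ with $\|X\|_H\le1$ a.s.
\end{Assumption}

\begin{Assumption}\label{a3}
The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Gamma=\E(X\otimes X)$ on $H$ satisfy $\lambda_j\le Aj^{-\nu}$, where $\nu>1+d/\beta$.
\end{Assumption}

\begin{Assumption}\label{a4}
$\alpha_{1,1}(t)\le At^{-\theta}$ for all $t\ge1$, where $\theta>0$.
\end{Assumption}

\begin{Assumption}\label{a5}
The field $(\epsilon_\bi)$ is centered and independent of the field $(X_\bi)$, and $\Var(\sum_\bi z_\bi\epsilon_\bi)\le\sigma^2\sum_\bi z_\bi^2$ for all real arrays $z$.
\end{Assumption}

\begin{Assumption}\label{a6}
The kernel $K$ is continuous, nonnegative and zero outside $[-1,1]^d$. It does not vanish identically on any of the $2^d$ orthants.
\end{Assumption}

\begin{remark}\rm
Assumptions \ref{a2}--\ref{a6} are weaker than their counterparts in \cite{bpn}. The bound $1$ in Assumption \ref{a2} is a normalization. The exponential error covariance of \cite{bpn} has bounded row sums, which gives the variance bound in Assumption \ref{a5}. We need no mixing of the errors, no injectivity of $\Gamma$, and no source condition such as $\|\Gamma^{-1/2}\phi\|_H<\infty$. The term $h^4$ in (\ref{old}) is derived in \cite{bpn} from the second derivatives of $r$, so the case to compare with is $\beta=2$.
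\end{remark}

\noindent Below, $C,c,c_0,\dots$ are positive constants. They depend only on $d$, $K$, the bound on $n_k/n_l$ and the fixed constants in the assumptions and statements. We always take $N$ large enough. Put
$$\chi=\frac{\nu-1}{\nu+1},\qquad\bar\theta=\min(\theta,d).$$
The condition $\nu>1+d/\beta$ is equivalent to $2\beta\chi>\theta^*$. Our first result compares $\widehat r$ with the oracle for an arbitrary bandwidth. The case $\theta=d$ is covered by lowering $\theta$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a6} hold with $\theta\ne d$, and let $0<\vartheta\le\bar\theta$ with $\vartheta<2\beta\chi$. For $c_0/n\le h\le1/2$, put $\eta=\rho^\chi(nh)^{-\bar\theta}$. Then
$$\sup_{\bs_0\in[0,1]^d}\E\big(\widehat r(\bs_0)-\widetilde r(\bs_0)\big)^2\le C\big(\rho^{2/3}\eta^{1/3}+\eta+N^{-\vartheta/d}\big).$$
\end{theorem}

\noindent The main upper bound follows by taking the usual bandwidth, which does not depend on $\theta$.

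\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a6} hold and let $h\asymp N^{-1/(2\beta+d)}$.
\begin{itemize}
\item[(i)] For every $\theta>0$,
$$\sup_{\bs_0\in[0,1]^d}\E\big(\widehat r(\bs_0)-r(\bs_0)\big)^2\le C\big(N^{-2\beta/(2\beta+d)}+N^{-\theta/d}\big).$$
\item[(ii)] If $\theta>\theta^*$, then for some $c>0$,
$$\sup_{\bs_0\in[0,1]^d}\E\big(\widehat r(\bs_0)-\widetilde r(\bs_0)\big)^2\le CN^{-c-2\beta/(2\beta+d)}.$$
\end{itemize}
\end{theorem}

\noindent In particular, estimating the slopes has no first-order effect on the bias or the variance.

\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a6} hold. Suppose either that $\theta>\theta^*$ and $h\asymp N^{-1/(2\beta+d)}$, or that $\theta>d$, $h\to0$ and $nh\to\infty$. Then, uniformly in $\bs_0\in[0,1]^d$:
\begin{itemize}
\item[(i)] $[\E\widehat r(\bs_0)-r(\bs_0)]^2=[\E\widetilde r(\bs_0)-r(\bs_0)]^2+o(\rho)=O(h^{2\beta})+o(\rho)$;
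\item[(ii)] $\Var\widehat r(\bs_0)=\Var\widetilde r(\bs_0)+o(\rho)=O\big(1/(Nh^d)\big)+o(\rho)$.
\end{itemize}
Moreover, if $\rho^{-1/2}(\widetilde r(\bs_0)-r(\bs_0))$ converges in law, then $\rho^{-1/2}(\widehat r(\bs_0)-r(\bs_0))$ has the same limit.
\end{corollary}

\noindent No estimator improves on Theorem \ref{t2}(i). In the next statement, the infima run over all estimators $T$, which may use the law of the covariate. The suprema run over all $(\phi,\gamma,r)$ satisfying Assumption \ref{a1}.

\begin{theorem}\label{t3}
Let $\theta>0$, let $\bs_0\in[0,1]^d$, and let the errors be i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the covariate.
\begin{itemize}
\item[(i)] There is a stationary field $(X_\bi)$, not depending on $\bn$ and satisfying Assumptions \ref{a2}--\ref{a4}, for which
$$\inf_T\sup_{\phi,\gamma,r}\E\big(T-r(\bs_0)\big)^2\ge c\big(N^{-2\beta/(2\beta+d)}+N^{-\theta/d}\big).$$
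This field also satisfies $\alpha_{1,\infty}(t)\le At^{-\theta}$, and its operator $\Gamma$ is injective with geometrically decreasing eigenvalues.
\item[(ii)] For each $\bn$ there is a stationary field satisfying Assumptions \ref{a2}--\ref{a4} for which
$$\inf_T\sup_{\phi,\gamma,r}\p\big((T-r(\bs_0))^2\ge cN^{-\theta/d}\big)\ge2^{-d-2}.$$
\end{itemize}
\end{theorem}

\begin{remark}\rm
By Theorems \ref{t2} and \ref{t3}, Stone's rate is attainable exactly when $\theta\ge\theta^*$, whether $\theta$ refers to $\alpha_{1,1}$ or to $\alpha_{1,\infty}$. Part (ii) of Theorem \ref{t3} shows that, under Assumption \ref{a4}, the threshold is the same for rates in probability. For $\beta=2$, the condition $\theta>2(d+1)$ of \cite{bpn} becomes $\theta\ge4d/(4+d)$, and this threshold is below $4$ in every dimension. We get $N^{-2/3}$ for $d=2$ and $\theta\ge4/3$, and $N^{-4/7}$ for $d=3$ and $\theta\ge12/7$.
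\end{remark}

\noindent We turn to prediction.

\begin{theorem}\label{t4}
In the setting of Theorem \ref{t2}, suppose also that $\alpha_{1,\infty}(t)\le At^{-\theta}$. Then, for every $\bi_0\in\mathcal I_{\bn+\mathbf1}\setminus\In$,
$$\E\big(\widehat Y_{\bi_0}-Y^*_{\bi_0}\big)^2\le C\bigg\{N^{-2\beta/(2\beta+d)}+N^{-\nu/(\nu+1)}+\Big(\frac{\log N}N\Big)^{\theta/(\theta+d)}\bigg\}.$$
If $\theta>2\beta$ and $\nu\ge2\beta/d$, this is $O(N^{-2\beta/(2\beta+d)})$, which is the minimax rate.
\end{theorem}

\noindent For $\beta=2$, these two conditions follow from the mixing and eigenvalue conditions of \cite{bpn}. The prediction bound given there, which is no smaller than (\ref{old}), is thus replaced by the optimal $N^{-4/(4+d)}$.

\section{Discussion}\label{s4}

\noindent When $\theta<d$, the usual covariance bound for a local average of the covariate is $(nh)^{-\theta}$, which exceeds the noise variance $(nh)^{-d}$. The estimator (\ref{est}) does not pay this price. Over most windows, a linear functional of the covariate that is close to a polynomial must be close to a constant, and the constant is the same for all these windows (Lemma \ref{l4}). An exceptional window is handled by passing to the next scale. In the end only the overall level of $r$ is confounded with the covariate. It is recovered from $\E X=0$, at a cost $N^{-\theta/d}$ which Theorem \ref{t3} shows to be unavoidable.

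Our upper bounds concern the estimator (\ref{est}), not the moment estimator of \cite{bpn}, and we have not compared the two numerically. We do not claim that the condition on $\nu$ is necessary, or that the prediction bound is sharp when $\theta\le2\beta$. Adaptation to an unknown $\beta$ is also left open.

\section{Proofs of asymptotic results}\label{s5}

\subsection{Technical lemmas}

\noindent We use the following inequality of Dehling and Philipp \cite{dehling}. If $\xi$ and $\xi'$ are bounded random variables in a separable Hilbert space, then, with an absolute constant $C$,
\begin{equation}\label{dp}
|\E\langle\xi,\xi'\rangle-\langle\E\xi,\E\xi'\rangle|\le C\,\alpha(\sigma(\xi),\sigma(\xi'))\,\|\xi\|_{L^\infty}\|\xi'\|_{L^\infty}.
\end{equation}
Splitting the sum at $j=\lambda^{-1/\nu}$, Assumption \ref{a3} gives a constant $C_1\ge1$ such that
\begin{equation}\label{eff}
1+\sum_{j\ge1}\min(1,\lambda_j/\lambda)\le C_1\lambda^{-1/\nu},\qquad0<\lambda\le1.
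\end{equation}
Parts (i) and (ii) of the first lemma are standard (compare \cite[Section 1.6]{tsybakov}).

\begin{lemma}\label{l1}
There are $c_0\ge c_1\ge1$ such that the following hold for $\bs\in[0,1]^d$, $c_1/n\le t\le1$ and $c_0/n\le h\le1/2$.
\begin{itemize}
\item[(i)] $|B(\bs,t)|\asymp Nt^d$, and $\sup_{\|\bu-\bs\|\le t}|p(\bu)|\le C\|p\|_{B(\bs,t)}$ for $p\in\cP$.
\item[(ii)] $W_\bs p=p(\bs)$ for $p\in\cP$. The weights $w_\bi(\bs)$ vanish outside $B(\bs,h)$, and $|w_\bi(\bs)|\le C/(Nh^d)$.
\item[(iii)] For every array $y$ and $0\le k\le m$,
$$|W_\bs y|\le C\Big(\|y\|_{B(\bs,h_k)}+\sum_{l\le k}e_l(y,\bs)\Big).$$
\end{itemize}
\end{lemma}

\noindent\textit{Proof}. (i) The map $\bu\mapsto(\bu-\bs)/t$ sends $[0,1]^d\cap\{\|\bu-\bs\|\le t\}$ to a box in $[-1,1]^d$ with sides at least $1$. It sends the sites to a grid of mesh $\asymp1/(nt)$, which gives the cardinality. In the new variable, normalize $p$ so that $\sup_{[-1,1]^d}|p|=1$. By compactness, the mean of $p^2$ over such a box is at least some $c>0$. The average over the grid differs from that mean by $O(1/(nt))$, which is less than $c/2$ if $c_1$ is large.

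(ii) Put $K_\bi=K((\bs_\bi-\bs)/h)$ and $|p|_h=\sup_{\|\bu-\bs\|\le h}|p(\bu)|$. As $h\le1/2$, one of the $2^d$ cubes of side $h$ with a vertex at $\bs$ lies in $[0,1]^d$. By Assumption \ref{a6}, it contains a cube of radius $ch$ on which $K((\cdot-\bs)/h)\ge c$. Applying (i) to this cube and using the equivalence of norms on $\cP$, we get, for $c_0$ large,
$$\sum_\bi K_\bi p(\bs_\bi)^2\ge cNh^d|p|_h^2,\qquad p\in\cP.$$
So the least squares fit is unique and reproduces $\cP$. Its weights are $w_\bi(\bs)=K_\bi p^*(\bs_\bi)$, where $p^*\in\cP$ is defined by $\sum_\bi K_\bi p^*(\bs_\bi)p(\bs_\bi)=p(\bs)$ for all $p\in\cP$. Taking $p=p^*$ gives $cNh^d|p^*|_h^2\le|p^*|_h$, and the bound on the weights follows.

(iii) Write $B_l=B(\bs,h_l)$ and $e_l=e_l(y,\bs)$, and let $p_l\in\cP$ attain $e_l$. Since $|B_{l+1}|\le C|B_l|$, we have $\|p_l-p_{l+1}\|_{B_l}\le e_l+Ce_{l+1}$. By (i), it follows that $|p_l-p_{l+1}|_h\le C(e_l+e_{l+1})$. Also $|p_k|_h\le C\|p_k\|_{B_k}\le C\|y\|_{B_k}$. By (ii), $|W_\bs y|\le Ce_0+|p_0(\bs)|$, and it remains to telescope. \hfill$\square$

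\begin{lemma}\label{l2}
Let $\theta\ne d$, let $B=B(\bs,t)$ with $c_1/n\le t\le1$, and let $z$ be a nonrandom array with $|z_\bi|\le1$ on $B$. If $g$ takes values in the unit ball of a separable Hilbert space, then
$$\E\big\|\av_Bz_\bi\big(g(X_\bi)-\E g(X)\big)\big\|^2\le C(nt)^{-\bar\theta}.$$
\end{lemma}

\noindent\textit{Proof}. Expand the square and apply (\ref{dp}). The left side is at most $C|B|^{-1}(1+\sum_{1\le l\le Cnt}l^{d-1-\theta})$, and $|B|\asymp(nt)^d$. \hfill$\square$

\medskip

\noindent The next lemma downweights a small part of the law of $X$, so that what remains is bounded after whitening. The fixed point equation is a regularized form of Maronna's equation for scatter \cite{maronna}. The idea of discarding little mass to bound all leverages is due to Dunagan and Vempala \cite{dunagan}. Put $H^+=\R\times H$ and $x^+=(1,x)$. Unlabelled norms of vectors are the Hilbert norms, and $\preceq$ is the usual order on self-adjoint operators.

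\begin{lemma}\label{l3}
For $0<\lambda\le1$ and $\kappa>0$, there is a bounded operator $M\succeq\lambda I$ on $H^+$ such that
$$M=\lambda I+\E\big[\omega(X)\,X^+\otimes X^+\big],\qquad\text{where }\ \omega(x)=\frac1{1+\langle x^+,M^{-1}x^+\rangle/\kappa}.$$
Moreover, $\omega(x)\|M^{-1/2}x^+\|^2\le\kappa$ and $\E(1-\omega(X))\le C_1\lambda^{-1/\nu}/\kappa$.
\end{lemma}

\noindent\textit{Proof}. Let $\Gamma^+=\E(X^+\otimes X^+)$. Since $X$ is centered, its eigenvalues are $1,\lambda_1,\lambda_2,\dots$. The right side of the equation is an order preserving function $F(M)$, and $\lambda I\preceq F(M)\preceq\lambda I+\Gamma^+$. So the iterates of $F$ started at $\lambda I+\Gamma^+$ decrease, and their weights decrease pointwise. By dominated convergence, the iterates converge in norm. The limit is a fixed point, because inversion is continuous on $\{M\succeq\lambda I\}$.

The identity $\kappa(1-\omega(x))=\omega(x)\|M^{-1/2}x^+\|^2$ gives the first bound. Taking expectations and using $M\preceq\lambda I+\Gamma^+$, we get
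$$\kappa\,\E(1-\omega(X))=\tr(I-\lambda M^{-1})\le\tr\big(\Gamma^+(\Gamma^++\lambda I)^{-1}\big).$$
The second bound now follows from (\ref{eff}). \hfill$\square$

\medskip

\noindent In the following key lemma, it is essential that $\mu$ does not depend on the location $\bs$.

\begin{lemma}\label{l4}
Let $\theta\neq d$ and $c_0/n\le h\le1/2$. There is a constant $\delta_0\in(0,1/2]$ with the following property. For $\tau\in(0,1]$ and $\delta\in(0,\delta_0]$, there are a nonrandom $\mu=\mu(\tau,\delta)\in H$ and events $\cG(\bs,k,\tau,\delta)$, for $\bs\in[0,1]^d$ and $0\le k\le m$, with
\begin{equation}\label{prob}
\p\big(\cG(\bs,k,\tau,\delta)^c\big)\le C\delta^{-2}\tau^{\chi-1}(nh_k)^{-\bar\theta}.
\end{equation}
On $\cG(\bs,k,\tau,\delta)$, simultaneously for all $\|f\|_H\le1$, the array $u_\bi=\langle f,X_\bi-\mu\rangle_H$ satisfies
\begin{align}
\|u\|_{B(\bs,h_k)}^2&\le2e_k(\bX f,\bs)^2+\tau,\label{ka}\\
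(W_\bs u)^2&\le C\delta\big(e_0(\bX f,\bs)^2+\tau\big)\quad\text{if }k=0.\label{kb}
\end{align}
\end{lemma}

\noindent\textit{Proof}. Apply Lemma \ref{l3} with $\lambda=\tau^{\nu/(\nu+1)}$ and $\kappa=C_1\delta^{-1}\tau^{-1/(\nu+1)}$. Then
$$\E(1-\omega(X))\le\delta,\qquad1/\kappa\le\delta,\qquad\lambda/\kappa\le\delta\tau.$$
Put $\mu=\E(\omega(X)X)/\E\omega(X)$, $\omega_\bi=\omega(X_\bi)$ and $\xi_\bi=\omega_\bi^{1/2}M^{-1/2}X_\bi^+$. We have $\|\mu\|_H\le1$, $\|\xi_\bi\|^2\le\kappa$ and $\E(\xi_\bi\otimes\xi_\bi)=I-\lambda M^{-1}$.

Let $B=B(\bs,h_k)$, and fix a nonrandom array $z$ with $|z_\bi|\le1$ on $B$. Consider the three inequalities
\begin{gather*}
\big\|\av_B\xi_\bi\otimes\xi_\bi-(I-\lambda M^{-1})\big\|_{HS}\le\tfrac12,\qquad\av_B(1-\omega_\bi)\le2\delta,\\
\big\|\av_Bz_\bi\big(\omega_\bi^{1/2}\xi_\bi-\E(\omega_\bi^{1/2}\xi_\bi)\big)\big\|\le\kappa^{-1/2},
\end{gather*}
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. By Lemma \ref{l2} and Chebyshev's inequality, each fails with probability at most $C\kappa^2(nh_k)^{-\bar\theta}$. This has the order stated in (\ref{prob}), since $\chi-1=-2/(\nu+1)$.

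Suppose that all three hold, and let $\|f\|_H\le1$. Put $\bar f=(-\langle f,\mu\rangle_H,f)\in H^+$ and $g=M^{1/2}\bar f$. Then $\|\bar f\|^2\le2$ and $\langle g,\xi_\bi\rangle=\omega_\bi^{1/2}u_\bi$. The first inequality gives
$$\|u\|_B^2\ge\av_B\omega_\bi u_\bi^2\ge\tfrac12\|g\|^2-2\lambda .$$
By the choice of $\mu$, we have $\langle g,\E(\omega_\bi^{1/2}\xi_\bi)\rangle=\langle\bar f,\E(\omega(X)X^+)\rangle=0$. So the third inequality gives
$$(\av_Bz_\bi\omega_\bi u_\bi)^2\le\frac{\|g\|^2}\kappa\le\frac{2\|u\|_B^2+4\lambda}\kappa\le4\delta(\|u\|_B^2+\tau).$$
The second inequality and the Cauchy--Schwarz inequality give $(\av_Bz_\bi(1-\omega_\bi)u_\bi)^2\le2\delta\|u\|_B^2$. Hence
\begin{equation}\label{orth}
(\av_Bz_\bi u_\bi)^2\le12\,\delta\,(\|u\|_B^2+\tau).
\end{equation}

We now let $z$ run through constant multiples of an orthonormal basis of $(\cP,\|\cdot\|_B)$ and, if $k=0$, of the array $(|B|w_\bi(\bs))_\bi$. These arrays are bounded on $B$ by Lemma \ref{l1}. Let $\cG(\bs,k,\tau,\delta)$ be the event that the three inequalities hold for each of them. A union bound gives (\ref{prob}).

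On this event, (\ref{orth}) shows that the orthogonal projection $\Pi u$ of $u$ on $\cP$ satisfies $\|\Pi u\|_B^2\le C\delta(\|u\|_B^2+\tau)$. Choose $\delta_0$ so that $C\delta_0\le1/2$. Since $u-\bX f$ is a constant array,
$$\|u\|_B^2=e_k(\bX f,\bs)^2+\|\Pi u\|_B^2\le e_k(\bX f,\bs)^2+\tfrac12(\|u\|_B^2+\tau).$$
This is (\ref{ka}). Finally, (\ref{orth}) for the smoothing weights, together with (\ref{ka}), gives (\ref{kb}). \hfill$\square$

\medskip

\noindent The last lemma is needed only for prediction. Its proof adapts the trace exponential method of Ahlswede and Winter \cite{aw} to mixing fields. Put $\Gamma_\cJ=\av_\cJ X_\bi\otimes X_\bi$.

\begin{lemma}\label{l5}
If $\alpha_{1,\infty}(t)\le At^{-\theta}$, then
$$\E\sup_{\|f\|_H\le1}\langle f,(\Gamma-4\Gamma_\cJ)f\rangle_H\le C\Big(\frac{\log N}N\Big)^{\theta/(\theta+d)}.$$
\end{lemma}

\noindent\textit{Proof}. Let $P$ be the projection on the first $J=\lceil N^{1/(\nu-1)}\rceil$ eigenvectors of $\Gamma$. Then $\lambda_{J+1}\le\E\|X-PX\|_H^2\le C/N$. Put $V_\bi=PX_\bi\otimes PX_\bi$, $V=\E V_\bi$ and $U_\bi=V/4-V_\bi/2$. We regard these as matrices of size $J+1$ by adding a zero row and column, so that all largest eigenvalues below are nonnegative. We have $\|U_\bi\|_{HS}\le1$. Since $V_\bi^2\preceq V_\bi$,
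$$\E(U_\bi+U_\bi^2)=-\tfrac14V-\tfrac3{16}V^2+\tfrac14\E V_\bi^2\preceq0 .$$

Fix an integer $t\ge1$ and split $\cJ$ into at most $t^d$ classes modulo $t\Z^d$. List the matrices of one class as $U_1,\dots,U_q$. Put $S_k=U_1+\dots+U_k$, $S_0=0$ and $\Theta_k=e^{S_k}/\tr e^{S_k}$. The Golden--Thompson inequality $\tr e^{S+U}\le\tr(e^Se^U)$, together with $e^{U_k}\preceq I+U_k+U_k^2$ and $\log(1+x)\le x$, gives
$$\log\tr e^{S_k}-\log\tr e^{S_{k-1}}\le\tr\big(\Theta_{k-1}(U_k+U_k^2)\big).$$
Here $\Theta_{k-1}\succeq0$ and $\|\Theta_{k-1}\|_{HS}\le1$. Also, $\Theta_{k-1}$ depends only on sites at distance at least $t$ from the $k$-th one. By (\ref{dp}), the right side has expectation at most $Ct^{-\theta}$. Therefore $\E\lambda_{\max}(S_q)\le\log(J+1)+Cqt^{-\theta}$. Since $\lambda_{\max}$ is subadditive, $\Lambda=\lambda_{\max}(\av_\cJ U_\bi)$ satisfies
$$\E\Lambda\le C\big(t^dN^{-1}\log N+t^{-\theta}\big).$$
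For $\|f\|_H\le1$,
\begin{align*}
\langle f,\Gamma f\rangle_H&\le2\av_\cJ\langle f,PX_\bi\rangle_H^2+4\Lambda+\lambda_{J+1}\\
&\le4\langle f,\Gamma_\cJ f\rangle_H+4\av_\cJ\|X_\bi-PX_\bi\|_H^2+4\Lambda+\lambda_{J+1}.
\end{align*}
The choice $t=\lceil(N/\log N)^{1/(\theta+d)}\rceil$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

\noindent\textit{Step 1: reduction to the covariate.} By Assumption \ref{a1}, $e_k(\mathbf r,\bs)\le Lh_k^\beta$, so
$$Q(\mathbf r)\le2L^2\sum_k\ell_k^{-2}\le C.$$
For any array $y$, we have $e_k(y,\bs)^2\le C(Nh_k^d)^{-1}\sum_\bi y_\bi^2$. Since $\tau_k\ge1/(Nh^d)$, this gives $Q(y)\le C\sum_k2^{-kd}\sum_\bi y_\bi^2$. Hence $\bQ\preceq CI$.

Put $S=I+\bX^*\bQ\bX$, $x=\sum_\bi w_\bi(\bs_0)X_\bi$ and $g=S^{-1}x$, and define $\Omega\ge0$ by
$$\Omega^2=\langle x,S^{-1}x\rangle_H=\|g\|_H^2+Q(\bX g).$$
Since $\widehat b-b=S^{-1}(\bX^*\bQ(\mathbf r+\epsilon)-b)$,
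$$\widetilde r(\bs_0)-\widehat r(\bs_0)=\langle\widehat b-b,x\rangle_H=(\bX g)^T\bQ\mathbf r-\langle g,b\rangle_H+(\bX g)^T\bQ\epsilon .$$
By the Cauchy--Schwarz inequality, the first two terms are at most $C\Omega$ in absolute value. Given the covariate, the third has second moment at most $\sigma^2(\bX g)^T\bQ^2\bX g\le C\Omega^2$. Therefore
\begin{equation}\label{red}
\E\big(\widehat r(\bs_0)-\widetilde r(\bs_0)\big)^2\le C\,\E\Omega^2 .
\end{equation}
Write $T_\bs(f)=W_\bs\bX f$. Then $\Omega$ is a modulus of continuity of the kind used in \cite{donoho}:
$$\Omega=\sup_{f\in\mathcal F}|T_{\bs_0}(f)|,\qquad\mathcal F=\{f\in H:\|f\|_H^2+Q(\bX f)\le1\}.$$
By Lemma \ref{l1}(ii), $|T_\bs(f)|\le C$ for all $\bs$ and all $f\in\mathcal F$.

\medskip
\noindent\textit{Step 2: comparison of two locations.} Put $\bar\tau_k=\min(1,\tau_0+\dots+\tau_k)$. Since $\rho\le2$ and $\tau_k\le4^{\beta+1}\tau_{k-1}$,
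\begin{equation}\label{tau}
\rho/2\le\bar\tau_0\le\tau_0\le2\rho,\qquad\bar\tau_k\le C\bar\tau_{k-1},\qquad\bar\tau_m\ge4^{-\beta}.
\end{equation}
Fix $\delta\in(0,\delta_0]$ and $\bj\in\In$. Define
$$\cG_*=\bigcap_{\bs\in\{\bs_0,\bs_\bj\}}\cG(\bs,0,\bar\tau_0,\delta),\qquad\cG_k=\bigcap_{\bs\in\{\bs_0,\bs_\bj\}}\cG(\bs,k,\bar\tau_k,\delta_0),$$
$$Z_\bj=\delta\rho+\rho\,\mathbb I_{\cG_*^c}+\sum_{k=0}^m\bar\tau_k\,\mathbb I_{\cG_k^c},\qquad q_\bj(f)=1+Q_{\bs_0}(\bX f)+Q_{\bs_\bj}(\bX f).$$
The variable $Z_\bj$ does not depend on $f$. We claim that
\begin{equation}\label{two}
\big(T_{\bs_0}(f)-T_{\bs_\bj}(f)\big)^2\le Cq_\bj(f)Z_\bj\qquad\text{for all }f\in\mathcal F .
\end{equation}
The weights sum to one. Hence, for any $\mu\in H$ and $u_\bi=\langle f,X_\bi-\mu\rangle_H$, the left side equals $(W_{\bs_0}u-W_{\bs_\bj}u)^2$.

On $\cG_*$, take $\mu=\mu(\bar\tau_0,\delta)$. By (\ref{kb}) and $e_0(\bX f,\bs)^2\le\tau_0Q_\bs(\bX f)$, the left side of (\ref{two}) is at most $C\delta\rho\,q_\bj(f)$.

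On $\cG_k$, take $\mu=\mu(\bar\tau_k,\delta_0)$. For $\bs\in\{\bs_0,\bs_\bj\}$, Lemma \ref{l1}(iii), (\ref{ka}) and the Cauchy--Schwarz inequality give
$$(W_\bs u)^2\le C\bar\tau_k+C\Big(\sum_{l\le k}e_l(\bX f,\bs)\Big)^2\le C\big(1+Q_\bs(\bX f)\big)\sum_{l\le k}\tau_l .$$
The left side of (\ref{two}) is also at most $C$. So on $\cG_k$ it is at most $C\bar\tau_kq_\bj(f)$.

Now suppose that $\cG_*$ fails, and let $k$ be the smallest index for which $\cG_k$ holds. We use (\ref{tau}). If $k=0$, then $\bar\tau_0\le2\rho\le2Z_\bj$. If $k\ge1$, then $\bar\tau_k\le C\bar\tau_{k-1}\le CZ_\bj$. If there is no such $k$, then $Z_\bj\ge4^{-\beta}$ and the bound $|T_\bs(f)|\le C$ suffices. This proves (\ref{two}).

\medskip
\noindent\textit{Step 3: averaging over locations.} For $f\in\mathcal F$, we have $N^{-1}\sum_\bj q_\bj(f)=1+Q(\bX f)\le2$. By (\ref{two}) and the Cauchy--Schwarz inequality,
$$\Big(T_{\bs_0}(f)-\frac1N\sum_\bj T_{\bs_\bj}(f)\Big)^2\le\frac CN\sum_\bj Z_\bj .$$
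Moreover, $N^{-1}\sum_\bj T_{\bs_\bj}(f)=\langle f,\bar x\rangle_H$, where $\bar x=N^{-1}\sum_\bi z_\bi X_\bi$ and $z_\bi=\sum_\bj w_\bi(\bs_\bj)$. Lemma \ref{l1} gives $|z_\bi|\le C$. Since $\E X=0$, Lemma \ref{l2} with $t=1$ gives $\E\|\bar x\|_H^2\le Cn^{-\bar\theta}$. Hence
\begin{equation}\label{om}
\E\Omega^2\le Cn^{-\bar\theta}+C\max_\bj\E Z_\bj .
\end{equation}

\medskip
\noindent\textit{Step 4: summing over scales.} By (\ref{prob}) and (\ref{tau}),
$$\E Z_\bj\le\delta\rho+C\delta^{-2}\eta+C\sum_{k=0}^m\bar\tau_k^\chi(nh_k)^{-\bar\theta}.$$
From $\ell_l\le m-l+1$ and the geometric growth of $h_l$, we get
$$\bar\tau_k\le(k+1)\rho+C(m-k+1)^2h_k^{2\beta}.$$
Since $0<\chi<1$, $nh_k\ge1$ and $\vartheta\le\bar\theta$, the sum over $k$ is at most
$$\eta\sum_{k\ge0}(k+1)2^{-k\bar\theta}+Cn^{-\vartheta}\sum_{k=0}^m(m-k+1)^2h_k^{2\beta\chi-\vartheta}\le C(\eta+n^{-\vartheta}).$$
The last step uses $h_k\le2^{-(m-k)}$ and $\vartheta<2\beta\chi$. Together with (\ref{red}) and (\ref{om}), this gives
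$$\E\big(\widehat r(\bs_0)-\widetilde r(\bs_0)\big)^2\le C\big(\delta\rho+\delta^{-2}\eta+n^{-\vartheta}\big).$$
The choice $\delta=\min(\delta_0,(\eta/\rho)^{1/3})$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{t2} and Corollary \ref{c1}}

\noindent Lemma \ref{l1}(ii), with Assumptions \ref{a1} and \ref{a5}, gives
\begin{equation}\label{oracle}
|\E\widetilde r(\bs_0)-r(\bs_0)|=|W_{\bs_0}(\mathbf r-p_{\bs_0})|\le Ch^\beta,\qquad\Var\widetilde r(\bs_0)\le\frac C{Nh^d}.
\end{equation}
Recall that $\theta^*<\min(d,2\beta\chi)$. If $\theta\le\theta^*$, put $\vartheta=\theta$. Otherwise, choose $\vartheta$ with $\theta^*<\vartheta<\min(\theta,d,2\beta\chi)$.

Let $h\asymp N^{-1/(2\beta+d)}$, so that $\rho\asymp h^{2\beta}\asymp n^{-\theta^*}$. Assumption \ref{a4} holds with $\vartheta$ in place of $\theta$, and we apply Theorem \ref{t1} with this exponent. Then $\eta\le Ch^{2\beta\chi-\vartheta}n^{-\vartheta}\le Cn^{-\vartheta}$, and
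$$\sup_{\bs_0}\E\big(\widehat r(\bs_0)-\widetilde r(\bs_0)\big)^2\le C\big(n^{-(2\theta^*+\vartheta)/3}+n^{-\vartheta}\big).$$
This gives part (ii) of the theorem. With (\ref{oracle}), it also gives part (i).

Next let $\theta>d$, $h\to0$ and $nh\to\infty$. Then $\rho\to0$ and $\eta\le\rho^{1+\chi}$. Since $\rho\ge n^{-\theta^*}$ for every $h$, we also have $n^{-\vartheta}=o(\rho)$. So in both cases of the corollary, $\sup_{\bs_0}\E(\widehat r(\bs_0)-\widetilde r(\bs_0))^2=o(\rho)$. Its assertions follow from (\ref{oracle}), the Cauchy--Schwarz inequality and Slutsky's lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

\noindent Let $(v_j)$ be an orthonormal basis of $H$, and put $\bar n=\max_ln_l$. By a random grid of side $q$ we mean the partition of $\Z^d$ into cubes with $q$ sites per side, shifted by a uniform vector in $\{0,\dots,q-1\}^d$. If $q\ge2\bar n$, then $\In$ lies in a single cube with probability at least $2^{-d}$, and it always meets at most $2^d$ cubes.

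\medskip
\noindent$(i)$ For each $k\ge0$, take a random grid of side $2^k$, and give each cube a uniform sign. Cubes of side $1$ are called active. For $k\ge1$, a cube of side $2^k$ is active with probability $p2^{-k\theta}$, where $p>0$ is a small constant. All these choices are independent. By the Borel--Cantelli lemma, each site $\bi$ lies in a largest active cube; let $\zeta_\bi$ be its sign. With further independent uniform signs $\zeta_{\bi,j}$, put
$$X_\bi=c_2\Big(\zeta_\bi v_1+\sum_{j\ge2}2^{-j}\zeta_{\bi,j}v_j\Big).$$
This field is stationary, and $\Gamma$ is injective with geometrically decreasing eigenvalues. Assumptions \ref{a2} and \ref{a3} hold if $c_2$ is small.

To check mixing, fix $\bi$ and $t\ge1$. Let $\zeta'$ be the sign of the largest active cube of side at most $t$ that contains $\bi$. This cube contains no site at distance $t$ or more from $\bi$. Given the grids, the set of active cubes and the signs of all other cubes, $\zeta'$ is still a uniform sign. Hence it is independent of $(\zeta_\bj:\|\bj-\bi\|\ge t)$. It follows that, for $p$ small,
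$$\alpha_{1,\infty}(t)\le2\,\p(\zeta_\bi\ne\zeta')\le2\sum_{2^k>t}p2^{-k\theta}\le At^{-\theta}.$$

Choose $k$ with $2\bar n\le2^k<4\bar n$. Let $E$ be the event that $\In$ lies in an active cube of side $2^k$ with sign $+1$, and that no larger active cube meets $\In$. For $p$ small,
$$\p(E)\ge2^{-d}\cdot\frac{p2^{-k\theta}}2\cdot\Big(1-2^d\sum_{l>k}p2^{-l\theta}\Big)\ge cN^{-\theta/d}.$$
Put $a=\min(c_2R,L)$, and consider the two parameters $(\phi,\gamma,r)=\pm(av_1/c_2,0,-a)$, whose trends are constant. On $E$, both produce the same data, with $Y_\bi=\epsilon_\bi$ for all $\bi\in\In$. Since $(T-a)^2+(T+a)^2\ge2a^2$, one of the two risks is at least $a^2\p(E)\ge cN^{-\theta/d}$.

The other term comes from the classical two-point argument \cite[Section 2.5]{tsybakov}. Fix the slopes, and let $t=N^{-1/(2\beta+d)}$. Take a smooth function $\psi$ supported in $[-1,1]^d$ with $\psi(0)=1$. For $c_3$ small, the trends $0$ and $c_3t^\beta\psi((\cdot-\bs_0)/t)$ belong to $\Sigma(\beta,L)$. Given the whole covariate field, the Kullback--Leibler divergence between the two laws of $Y$ is at most $CNt^{d+2\beta}=C$. The two trends differ by $c_3t^\beta$ at $\bs_0$, so one of the two risks is at least $ct^{2\beta}$. The two bounds together prove (i).

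\medskip
\noindent$(ii)$ Take one random grid of side $q=2\bar n$, and mark its cubes independently with probability $1/2$. Put $a=A^{1/2}q^{-\theta/2}$, which is at most $1/2$ for large $N$. Given the grid and the marks, let the $\zeta_\bi$ be independent Bernoulli variables, with mean $2a$ in marked cubes and $0$ elsewhere. Set $X_\bi=c_2(a-\zeta_\bi)v_1$. Assumptions \ref{a2} and \ref{a3} hold if $c_2$ is small.

For $\bi\ne\bj$, the covariance of $\zeta_\bi$ and $\zeta_\bj$ is $a^2$ times the probability that the two sites share a cube. The mixing coefficient of two Bernoulli variables is the absolute value of their covariance. Hence $\alpha_{1,1}(t)\le a^2\,\mathbb I_{\{t<q\}}\le At^{-\theta}$.

With probability at least $2^{-d-1}$, the set $\In$ lies in an unmarked cube. On that event the parameters $\pm(Rv_1,0,-Rc_2a)$, which are admissible for large $N$, produce the same data. For one of them, therefore, $|T-r(\bs_0)|\ge Rc_2a$ with probability at least $2^{-d-2}$. \hfill$\square$

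\subsection{Proof of Theorem \ref{t4}}

\noindent The rescaled trend of the half sample belongs to $\Sigma(\beta,L)$. So Theorem \ref{t2}(i), applied to both samples, gives
\begin{equation}\label{p1}
\E\|\check r-\mathbf r\|_\cJ^2+\E\big(\widehat r(\bs_{\bi_0})-r(\bs_{\bi_0})\big)^2\le C\big(N^{-2\beta/(2\beta+d)}+N^{-\theta/d}\big).
\end{equation}
Put $f=\check b-b$, so that $\|f\|_H\le2R$. Let $\lambda=N^{-\nu/(\nu+1)}$ and
$$\Xi=\big\|(\Gamma_\cJ+\lambda I)^{-1/2}\av_\cJ\epsilon_\bi X_\bi\big\|_H .$$
Comparing the least squares criterion at $\check b$ and at $b$, we get
\begin{align*}
\|\bX f\|_\cJ^2&\le2\av_\cJ\big(r(\bs_\bi)-\check r_\bi+\epsilon_\bi\big)\langle f,X_\bi\rangle_H\\
&\le2\big(\|\check r-\mathbf r\|_\cJ+\Xi\big)\big(\|\bX f\|_\cJ^2+4R^2\lambda\big)^{1/2}.
\end{align*}
Hence
\begin{equation}\label{p2}
\langle f,\Gamma_\cJ f\rangle_H=\|\bX f\|_\cJ^2\le C\big(\|\check r-\mathbf r\|_\cJ^2+\Xi^2+\lambda\big).
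\end{equation}
The operator $\Gamma_\cJ(\Gamma_\cJ+\lambda I)^{-1}$ is dominated by both $I$ and $\Gamma_\cJ/\lambda$. We compute its trace in an eigenbasis of $\Gamma$. Assumption \ref{a5} and (\ref{eff}) then give
\begin{equation}\label{p3}
\E\,\Xi^2\le\frac{\sigma^2}{|\cJ|}\E\tr\big(\Gamma_\cJ(\Gamma_\cJ+\lambda I)^{-1}\big)\le\frac CN\sum_j\min(1,\lambda_j/\lambda)\le C\lambda .
\end{equation}

Given the errors, $f$ is a function of $(X_\bi)_{\bi\in\cJ}$, and $\cJ$ is at distance at least $cn$ from $\bi_0$. Apply (\ref{dp}), conditionally on the errors, to the Hilbert--Schmidt operators $f\otimes f$ and $X_{\bi_0}\otimes X_{\bi_0}$. With Lemma \ref{l5}, we obtain
\begin{align*}
\E\langle f,X_{\bi_0}\rangle_H^2&\le\E\langle f,\Gamma f\rangle_H+CN^{-\theta/d}\\
&\le4\,\E\langle f,\Gamma_\cJ f\rangle_H+C\Big(\frac{\log N}N\Big)^{\theta/(\theta+d)}.
\end{align*}
Combining this with (\ref{p1})--(\ref{p3}) proves the upper bound. Its first term dominates when $\theta>2\beta$ and $\nu\ge2\beta/d$.

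Finally, when the slopes are fixed and known, predicting $Y^*_{\bi_0}$ is equivalent to estimating $r(\bs_{\bi_0})$. The two-point argument in the proof of Theorem \ref{t3}(i) was conditional on the whole covariate field. It therefore gives the matching lower bound $cN^{-2\beta/(2\beta+d)}$. \hfill$\square$

\end{document}
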